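# A Sharp Threshold for Linear Contextual Bandits with Non-Additive Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When spillovers between units add up, the best joint action in a contextual bandit can be chosen one unit at a time. Saturation, crowding out and complementarity destroy this property. We show that the worst-case consequences are decided by one number κ: the strength of the non-additive interactions at a unit, multiplied by the density of the covariate-driven treatment effects.

If κ < 1, changing one action alters the optimal assignment through a cascade with exponential tails. This holds on every weighted network and for interactions of every order. The exactly optimal assignment can then be found in polynomial time with high probability. Under an identifiability condition, a polynomial-time algorithm has regret O(log n) over a staged rollout to n units and supports Wald inference.

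For every κ > 1, the minimax regret is Ω(√n), even on networks of bounded degree. Moreover, no polynomial-time algorithm has sublinear regret unless NP = RP.

## 1 Introduction

Xu, Lu and Song (2024) introduced linear contextual bandits with interference. In their model, a unit's reward is a known weighted sum of the payoffs of the units in its round. The total reward then separates across units. The best action for a unit depends only on its own context and one interference weight, and their algorithms, regret bound and inference all use this fact.

The motivating applications are often not additive. Two advertisements aimed at the same audience may earn less together than the sum of what they earn apart. A quarantine may be worth more when the neighboring community imposes one too. Two difficulties then arise. **First**, choosing the joint action is NP-hard in general, even if the reward function is known. **Second**, changing one action can make it optimal to change others, so a small estimation error may alter the decision across the whole network.

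We show that contexts remove both difficulties, up to a sharp limit. Suppose that switching unit $j$ changes the gain from treating unit $i$ by at most $C_{ij}$. Suppose also that the covariate-driven part of that gain has density at most $\rho_i$. The relevant quantity is

$$\kappa=\max_j\sum_i\rho_iC_{ij}.$$

It combines a bound on interference with a margin condition, two kinds of assumption that Xu et al. impose separately. Consider rollouts to $n$ units that start with one unit and at most double the cumulative sample in each round. Under the assumptions of Section 4, the worst-case regret is as follows.

| | Unlimited computation | Polynomial time |
|---|---|---|
| $\kappa<1$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| $\kappa>1$ | $\Omega(\sqrt n)$ | not $o(n)$, unless NP = RP |

The paper makes four contributions.

- We prove a branching-process bound for changes in the globally optimal assignment (Theorem 4.1). It places no restriction on the degree of the network or on the signs or orders of the interactions.
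- We give an exact optimization algorithm that runs in polynomial time for every $\kappa<1$, including on dense networks (Theorem 4.3).
- We obtain asymptotically normal estimators and logarithmic regret against the exactly optimal joint action (Theorems 4.4 and 4.5).
- We prove that the constant 1 is sharp, both statistically and computationally (Theorem 4.6).

## 2 Related Work

### 2.1 Interference in a Single Stage

Su et al. (2019) study optimal treatment with additive spillovers. Exposure mappings (Aronow and Samii, 2017) allow non-additive ones, and Viviano (2019) learns policies within a restricted class in that setting. Conditions comparing interaction strength with heterogeneity are familiar from the study of equilibria in discrete-choice games (Brock and Durlauf, 2001; Leung, 2019). An equilibrium need only resist changes by single units, whereas an optimal assignment must resist changes by every group.

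### 2.2 Bandits with Interference

Xu et al. (2024) state a regret bound of $O(\sqrt n\log n)$ for the additive contextual model. Wang et al. (2026) treat additive spillovers with unknown coefficients. Agarwal et al. (2024) and Gleich et al. (2025, 2026) allow non-additive rewards. Their upper bounds grow at least as the square root of the horizon, and they rely on optimization over joint actions, which Gleich et al. (2026) carry out by integer programming. Jia et al. (2024) compete with policies that give all units the same arm.

Without interference, logarithmic regret under margin and eigenvalue conditions is known (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Our online analysis follows that pattern. The new work lies in proving stability and computability of the joint optimum.

### 2.3 Optimization with Random Linear Terms

The closest mathematical predecessor is Gamarnik, Goldberg and Weber (2014), who showed that random rewards can make network optimization tractable. Their Theorem 1 concerns pairwise models of maximum degree $\Delta$, with node rewards uniform on $[-I_1,I_1]$ and edge rewards uniform on $[-I_2,I_2]$. It gives an approximation scheme when $\frac52(\Delta-1)^2I_2/I_1<1$. For the same model, Theorem 4.3 gives the exact optimum when $2\Delta I_2/I_1<1$. Helmuth et al. (2021) obtain counting and sampling algorithms under sufficiently strong random fields.

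We borrow several ideas. The condition $\kappa<1$ is an averaged, zero-temperature analogue of that of Dobrushin (1968). Our interpolation is a continuous form of the telescoping in Weitz (2006) and Gamarnik et al. (2014). We expose one random coefficient at a time, as in Beier and Vöcking (2006), and sum over trees, as in Aizenman and Newman (1984). Our random thinning resembles the random separation method of Cai et al. (2006). Encoding a cut by coexisting phases follows Sly (2010).

## 3 Problem Formulation

Round $t\le T$ contains $N_t$ units. Let $\bar N_t=\sum_{s\le t}N_s$, and assume that $n=\bar N_T\ge2$ is known. The learner observes contexts $X_{ti}\in\mathbb R^d$, an interference matrix $W_t$, and exposure maps $\psi_{ti}:\{0,1\}^{N_t}\to\mathbb R^{d'}$. It chooses $A_t\in\{0,1\}^{N_t}$ and receives

$$R_{ti}=\sum_jW_{t,ij}X_{tj}^\top\beta_{A_{tj}}+\psi_{ti}(A_t)^\top\gamma+\epsilon_{ti}.\tag{1}$$

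The parameter $\theta=(\beta_0,\beta_1,\gamma)$ is unknown. The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of the contexts. The contexts are independent but need not be identically distributed. The sizes $N_t$, matrices $W_t$ and maps $\psi_{ti}$ are arbitrary and nonrandom. Omitting $\psi$ gives the reward model of Xu et al. (2024).

Define

$$\widetilde X_{ti}(a)=\Big(\sum_jW_{t,ij}(1-a_j)X_{tj},\ \sum_jW_{t,ij}a_jX_{tj},\ \psi_{ti}(a)\Big),\qquad M_t(a)=\sum_i\widetilde X_{ti}(a)\widetilde X_{ti}(a)^\top .$$

The total mean reward is $F_t(a;\theta)=\sum_i\widetilde X_{ti}(a)^\top\theta$. Up to a term that does not depend on $a$, it equals $\sum_i\zeta_{ti}(\theta)a_i+\Psi_t(a;\theta)$, where

$$\zeta_{ti}(\theta)=\omega_{ti}X_{ti}^\top(\beta_1-\beta_0),\qquad \omega_{ti}=\sum_jW_{t,ji},\qquad \Psi_t(a;\theta)=\sum_i\psi_{ti}(a)^\top\gamma .$$

Let $a_t^*$ maximize $F_t(\cdot;\theta)$. The regret is

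$$\mathrm{Reg}_T=\sum_t\mathbb E\Delta_t,\qquad \Delta_t=F_t(a_t^*;\theta)-F_t(A_t;\theta).$$

For a function $F$ on the cube, $\partial_iF(a)$ is its value with $a_i=1$ minus its value with $a_i=0$. The vector $a\oplus U$ is $a$ with the coordinates in $U$ flipped.

### 3.1 Offline Optimization

Suppose we can evaluate $F:\{0,1\}^N\to\mathbb R$, where $N\le n$, and we know a symmetric matrix $\bar C$ with $|\partial_i\partial_lF|\le\bar C_{il}$. Algorithm 1 frees the coordinates one at a time. When it frees $j$, it searches for the earlier coordinates that should flip together with $j$.

For $Z\subseteq[j-1]$, form a graph on $Z\cup\{j\}$ with edge weights $\bar C_{il}$, adding $1/n$ to the weight of every pair containing $j$. For $B\subseteq Z$, let $d_Z(B)$ be the total weight leaving $B$ in this graph. Lemma B.1 constructs, from the weights alone, a list of *test pairs* $(i,B)$ with $i\in B\subseteq Z$. The parameters $q,k,J$ are given in Appendix B.

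**Algorithm 1 (Exact assignment).** Start from $a=0$. For $j=1,\dots,N$:

1. Start a list of candidates containing $a$, and run the following trial $J$ times.
   - Put each element of $[j-1]$ in $Z$ independently with probability $q$.
   - As long as some test pair $(i,B)$ of the current $Z$ has $|B|\le k$ and
     $$\min_{U:\ i\in U\subseteq B}\{F(a)-F(a\oplus U)\}>d_Z(B),\tag{2}$$
     delete $i$ from $Z$.
   - If the final set has $|Z|\le k$, add $a\oplus(U\cup\{j\})$ to the list for every $U\subseteq Z$.
2. Replace $a$ by the candidate with the largest value of $F$.

### 3.2 Online Algorithm

Let $\Sigma_t=\sum_{s\le t}M_s(A_s)$, and let $\widehat\theta_t$ be the minimum-norm least squares estimator after round $t$. The constants $K_0$ and $r$ are chosen in Appendix C.

**Algorithm 2 (Online assignment).**

1. Assign treatments by independent fair coins through round $T_0$, the first round with $\bar N_{T_0}\ge K_0\log n$. If there is no such round, set $T_0=T$.
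2. In round $t>T_0$, project $\widehat\theta_{t-1}$ onto the ball of radius $r$ around $\widehat\theta_{T_0}$, and call the result $\widetilde\theta_{t-1}$. Play the output of Algorithm 1 for $F_t(\cdot;\widetilde\theta_{t-1})$.

## 4 Theory

Fix constants $L\ge1$ and $\lambda,r_0,\kappa>0$. Norms are Euclidean unless marked otherwise.

**Assumption 1 (Boundedness).** The quantities $\|X_{ti}\|$, $\|\theta\|$, $\|\psi_{ti}(a)\|$ and $\sum_i\|\partial_j\psi_{ti}(a)\|$ are at most $L$. So are the absolute row and column sums of $W_t$.

**Assumption 2 (Identifiability).** $\mathbb EM_t(A)\succeq\lambda N_tI$, both when $A$ consists of independent fair coins and when $A=a_t^*$.

**Assumption 3 (Margin and interaction).** There are numbers $\rho_{ti}\le L$ and $C_{t,ij}\ge0$ with $\sum_i\rho_{ti}C_{t,ij}\le\kappa$ for all $t,j$, such that whenever $\|\vartheta-\theta\|\le r_0$:

- a. $\zeta_{ti}(\vartheta)$ has a density bounded by $\rho_{ti}$;
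- b. $|\partial_i\partial_j\Psi_t(a;\vartheta)|\le C_{t,ij}$ for all $a$.

The learner knows a symmetric matrix $\bar C_t\ge C_t$ whose row sums are at most $L$.

The second half of Assumption 2 corresponds to the invertibility of the limiting information matrix in Xu et al. (2024). Assumption 3a strengthens their margin condition: it controls the treatment effect near every threshold, because neighbors move the threshold. It also requires $|\omega_{ti}|$ to stay away from zero, and it makes $a_t^*$ almost surely unique. The matrix $\bar C_t$ may be a crude bound, since it does not enter $\kappa$.

Additive spillovers contribute nothing to $C_t$, however large they are. For a non-additive example, take any regular graph and let $\psi_{ti}=\varphi(\text{fraction of treated neighbors})$ with $|\varphi''|\le1$. If all $\rho_{ti}\le\rho$, one can take $\kappa=\rho(|\gamma|+r_0)$, whatever the degree.

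The notation $\lesssim$ hides factors depending only on $d,d',L,\lambda,r_0,\kappa,\sigma$, which the algorithms may use for tuning. For $\kappa<1$, put

$$\chi=\kappa-1-\log\kappa>0,\qquad y=1/\kappa-1 .$$

### 4.1 Tail Bound for Cascades

Let $V$ be finite, and let $(h_i)_{i\in V}$ be independent with densities bounded by $\rho_i$. Let $C\ge0$ have zero diagonal and satisfy $\sum_i\rho_iC_{ij}\le\kappa<1$ for all $j$. A finite, nonrandom family $\mathcal F$ of functions on $\{0,1\}^V$ is *$b$-regular* if

$$|\partial_i\Psi(a)-\partial_i\Psi'(a')|\le b_i+\sum_jC_{ij}|a_j-a_j'|\tag{3}$$

for all $\Psi,\Psi'\in\mathcal F$ and all $i,a,a'$.

Collect all maximizers of all the functions $h^\top a+\Psi(a)$ with $\Psi\in\mathcal F$. The *cascade* $S(\mathcal F)$ is the set of coordinates on which they do not all agree.

**Theorem 4.1 (Tail bound for cascades).** If $\mathcal F$ is $b$-regular and $\mu=\sum_i\rho_ib_i$, then

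$$\mathbb E|S(\mathcal F)|\le\frac{\mu}{1-\kappa},\qquad \mathbb E\,e^{\chi|S(\mathcal F)|}\le e^{y\mu}.\tag{4}$$

**Remark.** The right sides are the corresponding moments of the total progeny of a branching process with Poisson($\mu$) ancestors and Poisson($\kappa$) offspring. The theorem concerns global maximizers, so it accounts for groups that are worth switching only together.

Call $F$ *subcritical* if, up to a term free of $a$, it equals $h^\top a+\Psi(a)$, with $h$ and $C$ as above, $\Psi$ nonrandom and $|\partial_i\partial_j\Psi|\le C_{ij}$. Fixing $a_j$ at 0 or at 1 gives a family of two functions that is regular with $b_i=C_{ij}$. Here $\mu\le\kappa$, so its cascade $S_j$ satisfies

$$\mathbb E\,e^{\chi|S_j|}\le e.\tag{5}$$

**Corollary 4.2 (Cost of estimation error).** Let $F$ be subcritical and $\eta\ge0$. There is a set $S(\eta)$, determined by $h$ and satisfying (4) with $\mu=2\eta\sum_i\rho_i$, with the following property. Suppose $|\partial_i(\widehat F-F)|\le\eta$ for all $i$, and let $\widehat a$ and $a^*$ maximize $\widehat F$ and $F$. Then $\widehat a$ and $a^*$ agree outside $S(\eta)$, and

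$$F(a^*)-F(\widehat a)\le\eta\,|S(\eta)| .$$

**Remark.** An error of size $\eta$ therefore costs $O(\eta^2)$ per unit. This is the fast rate of Audibert and Tsybakov (2007), now for jointly chosen actions. The function $\widehat F$ need not be parametric and may depend on $h$.

### 4.2 Exactness of the Offline Algorithm

**Theorem 4.3 (Exact optimization).** Let $F$ be subcritical with all $\rho_i\le L$, and let $\bar C\ge C$ have row sums at most $L$. Algorithm 1 returns the maximizer of $F$ with probability at least $1-5N/n^2$. It always uses $n^{O(1+\log(2L)/\chi)}$ arithmetic operations and evaluations of $F$.

**Remark.** By (5), the cascades have size $O(\log n)$ with high probability. On a dense network, enumerating all such sets would take time $n^{O(\log n)}$. The deletion rule (2) makes the running time polynomial with no dependence on the degree.

### 4.3 Statistical Inference

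Let $n'=n-\bar N_{T_0}$. Define the optimal value at the realized contexts and its estimator by

$$V^*=\frac1{n'}\sum_{t>T_0}F_t(a_t^*;\theta),\qquad \widehat V=\frac1{n'}\sum_{t>T_0}\sum_iR_{ti}.$$

**Theorem 4.4 (Asymptotic normality).** Run Algorithm 2 on any sequence of problems satisfying Assumptions 1–3 with fixed constants and $\kappa<1$.

1. If $n\to\infty$, then $\Sigma_T^{1/2}(\widehat\theta_T-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2I)$.
2. If $n'\to\infty$ and $N_t\le L\bar N_{t-1}$ for $t\ge2$, then $\sqrt{n'}(\widehat V-V^*)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$.

**Remark.** These limits are bidirectional in the sense of Xu et al.: either the number of rounds or their sizes may grow. Unlike their target, $V^*$ is conditional on the contexts.

### 4.4 Regret Bound

**Theorem 4.5 (Regret below the threshold).** Under Assumptions 1–3 with $\kappa<1$, Algorithm 2 uses a number of arithmetic operations and exposure evaluations that is polynomial in $n$, and

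$$\mathrm{Reg}_T\lesssim\bar N_{T_0}+\sum_{t>T_0}\frac{N_t}{\bar N_{t-1}} .$$

In particular, if $N_t\le L\bar N_{t-1}$ for $t\ge2$, then $\mathrm{Reg}_T\lesssim N_1+\log n$.

**Remark.** The term $N_1$ pays for decisions made before any reward is seen. With rounds of equal size, the regret after the burn-in is $O(\log T)$, however large each network is.

### 4.5 Sharpness of the Threshold

Let $P$ be any law with bounded support whose density is at most $\rho$, is continuous near zero, and equals $\rho$ at zero. Let $\mathcal S(N,M)$ be the schedule of $N$ rounds with one unit, followed by $M\ge1$ rounds with $N$ units. When $\kappa<1$, Theorem 4.5 gives regret $O(\log n)$ on this schedule.

**Theorem 4.6 (Lower bounds).** Fix $P$ and any $\kappa>1$. There are constants $L,\lambda,r_0,\Delta,c>0$ for which the following holds. Consider the problems satisfying Assumptions 1–3 with scalar contexts of law $P$, $W_t=I$, $\sigma=1$, $d'=2$, and at most $\Delta$ nonzero entries in each row of $\bar C_t$.

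1. For infinitely many $N$ and all $M$, every algorithm has $\mathrm{Reg}_T\ge c\sqrt N\log(M+1)$ on some such problem with schedule $\mathcal S(N,M)$.
2. Suppose that NP ≠ RP, and that the quantile function of $P$ and its integral are computable in polynomial time. Fix a polynomial $M=M(N)$. For every randomized polynomial-time algorithm, even one that is given $\theta$, there are infinitely many $N$ such that $\mathrm{Reg}_T\ge cn$ on some such problem with schedule $\mathcal S(N,M)$.
3. For large $n$, every algorithm has $\mathrm{Reg}_T\ge c\log n$ on some such problem with all $N_t=1$, and hence with $C_t=0$.

**Remark.** Part 1 with $M=1$ gives the $\Omega(\sqrt n)$ entry of the table. Part 3 is the classical bound of Goldenshluger and Zeevi (2013), verified here within our class. The theorem concerns the worst case, and particular problems with $\kappa>1$ can be easy. In part 2, algorithms are Turing machines that read polynomially many bits of each real input.

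## 5 Extension to K > 2 Arms

Theorem 4.1 extends to independent vectors $h_i\in\mathbb R^K$ of arm effects. Suppose $h_{ik}-h_{il}$ has density at most $\rho_i^{kl}$. Require (3) for every contrast between two arms, with $\mathbf 1\{a_j\ne a_j'\}$ in place of $|a_j-a_j'|$.

If $i$ lies in the cascade, two maximizers give it different arms $k<l$. Apply Step 1 of Appendix A to this pair and take a union bound over pairs. Steps 2–4 then hold with $\rho_i=\sum_{k<l}\rho_i^{kl}$. We do not claim that the resulting constant is sharp for $K>2$.

## 6 Summary

Efficient computation, logarithmic regret and normal inference survive arbitrary non-additive interactions as long as $\kappa<1$. The first two fail in the worst case for every $\kappa>1$. The running time of Algorithm 1 has a large exponent, and we have not evaluated it empirically. The critical case $\kappa=1$, budget constraints, and exposure maps that depend on the random contexts remain open.

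# Appendix

## A Proof of Theorem 4.1 and Corollary 4.2: The Tail Bound for Cascades

**Step 1: Remove one unit.** Fix $i\in V$. For $s\in[0,1]$, define a function on $\{0,1\}^{V\setminus\{i\}}$ by

$$\Psi_s=(1-s)\Psi|_{a_i=0}+s\Psi|_{a_i=1}.$$

Taking convex combinations of (3) shows that $\mathcal F_s=\{\Psi_s:\Psi\in\mathcal F\}$ is $b$-regular. Put

$$g_\Psi(s)=\max_a\Big\{\sum_{j\ne i}h_ja_j+\Psi_s(a)\Big\},\qquad m_\Psi=g_\Psi(1)-g_\Psi(0).$$

These quantities do not depend on $h_i$. A maximizer of $h^\top a+\Psi(a)$ can have $a_i=1$ only if $h_i+m_\Psi\ge0$, and $a_i=0$ only if $h_i+m_\Psi\le0$. Therefore

$$i\in S(\mathcal F)\quad\Longrightarrow\quad -h_i\in\big[\min_\Psi m_\Psi,\ \max_\Psi m_\Psi\big].\tag{6}$$

The function $g_\Psi$ is a maximum of finitely many affine functions. For all but finitely many $s$, its derivative equals $\partial_i\Psi(a)$ for every $a$ attaining that maximum. Maximizers for two members of $\mathcal F_s$ can differ only on $S(\mathcal F_s)$. Applying (3) and integrating over $s$ gives

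$$\max_\Psi m_\Psi-\min_\Psi m_\Psi\le b_i+\sum_{j\ne i}C_{ij}\int_0^1\mathbf 1\{j\in S(\mathcal F_s)\}\,ds.\tag{7}$$

**Step 2: Expand along a path.** Let $\mathcal G$ be any finite nonrandom family on $\{0,1\}^V$. Let $\mathcal G^U$ be the family obtained by fixing the coordinates in $U$ in all possible ways. The restriction of a maximizer is a maximizer of the corresponding restricted function, so $S(\mathcal G)\setminus U\subseteq S(\mathcal G^U)$. The latter set does not depend on $(h_l)_{l\in U}$.

For a sequence $\pi=(i_1,\dots,i_r)$ of distinct units, define

$$w(\pi)=\rho_{i_1}C_{i_1i_2}\,\rho_{i_2}C_{i_2i_3}\cdots\rho_{i_r}b_{i_r}.$$

We claim that, for every $b$-regular $\mathcal F$, every $\mathcal G$ and every $A\subseteq V$,

$$\mathbb P\big(i\in S(\mathcal F),\ A\subseteq S(\mathcal G)\big)\le\sum_{\pi:\,i_1=i}w(\pi)\,\mathbb P\big(A\setminus\pi\subseteq S(\mathcal G^\pi)\big).\tag{8}$$

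The event $A\subseteq S(\mathcal G)$ implies $\mathcal A=\{A\setminus\{i\}\subseteq S(\mathcal G^{\{i\}})\}$, which does not depend on $h_i$. Integrate over $h_i$ using (6), and then apply (7). The left side of (8) is at most

$$\rho_ib_i\,\mathbb P(\mathcal A)+\sum_{j\ne i}\rho_iC_{ij}\int_0^1\mathbb P\big(j\in S(\mathcal F_s),\ \mathcal A\big)\,ds.$$

The first term is the contribution of $\pi=(i)$. Induction on $|V|$, applied to $\mathcal F_s$ and $\mathcal G^{\{i\}}$, bounds the second term by the contributions of the longer sequences. This proves (8).

Take $A=\emptyset$ and sum over $i_1,i_2,\dots$ in that order. This gives $\mathbb E|S(\mathcal F)|\le\sum_{r\ge1}\kappa^{r-1}\mu$, the first bound in (4).

**Step 3: Expand along a tree.** Add a root $0$ to $V$ and set $C_{i0}=b_i$. For a tree $\mathcal T$ rooted at $0$ with its other vertices in $V$, let

$$w(\mathcal T)=\prod_{i\in\mathcal T\setminus\{0\}}\rho_iC_{i,\mathrm{parent}(i)}.$$

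A leaf is a childless vertex other than $0$. Let $\mathbb T(A)$ consist of the trees that contain $A$ and have all their leaves in $A$. We show by induction on $|A|$ that

$$\mathbb P\big(A\subseteq S(\mathcal F)\big)\le\sum_{\mathcal T\in\mathbb T(A)}w(\mathcal T).\tag{9}$$

For empty $A$, both sides equal 1. Otherwise, choose $i\in A$ and use (8) with $\mathcal G=\mathcal F$. The family $\mathcal F^\pi$ is regular with $b_j$ replaced by $b_j+\sum_{l\in\pi}C_{jl}$.

Apply the induction hypothesis to $A\setminus\pi$ and expand these sums. Each term attaches every child of the root to a vertex of the path $i_1,\dots,i_r,0$. The result is a tree in $\mathbb T(A)$ with the correct weight. No tree arises twice, since the tree determines $\pi$ as its path from $i$ to $0$. This proves (9).

**Step 4: Sum over trees.** Let $u=e^\chi-1$, so that $e^{\chi|S|}=\sum_{A\subseteq S}u^{|A|}$. By (9), $\mathbb Ee^{\chi|S(\mathcal F)|}$ is at most the total weight of all trees, where each leaf receives an extra factor $u$ and each other vertex in $V$ an extra factor $1+u$.

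With these factors, the total weight of the subtrees that can start at a given $j\in V$ is at most $y$. This follows by induction on the height, starting from $u\le y$, because

$$u+(1+u)\Big\{\prod_i(1+\rho_iC_{ij}y)-1\Big\}\le e^{\chi+\kappa y}-1=y.$$

The total weight at the root is therefore at most $\prod_i(1+\rho_ib_iy)\le e^{y\mu}$. This proves Theorem 4.1.

**Step 5: Deduce the corollary.** The family $\{\Psi(a)+\eta v^\top a:v\in\{-1,1\}^V\}$ is regular with $b_i=2\eta$. Let $S(\eta)$ be its cascade. Since $\widehat a$ maximizes $\widehat F$, every $a$ satisfies

$$F(a)-F(\widehat a)\le\eta\|a-\widehat a\|_1=\eta\sum_i(2\widehat a_i-1)(\widehat a_i-a_i).$$

Thus $\widehat a$ is a maximizer for the member with $v=2\widehat a-\mathbf 1$. Taking $\widehat F=F$ shows that $a^*$ is a maximizer for some member too. Hence the two agree outside $S(\eta)$, and the display with $a=a^*$ bounds the loss. ∎

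## B Proof of Theorem 4.3: Exact Optimization

Set

$$q=\frac1{128e^3L(L+1)},\qquad k_0=\Big\lceil\frac{2\log n}\chi\Big\rceil,\qquad k=\lceil\log_2(2n^2q^{-k_0})\rceil,\qquad J=\lceil4q^{-k_0}\log n\rceil.$$

Let $\mathcal L_Z$ be the Laplacian of the weighted graph on $Z\cup\{j\}$, with the row and column of $j$ removed. It is positive definite because every vertex is joined to $j$.

**Lemma B.1 (Test pairs).** Let $z=|Z|\ge1$. From the weights one can compute, deterministically and in polynomial time, an ordering $i_1,\dots,i_z$ of $Z$ and sets $B_1,\dots,B_z$ such that

$$i_l\in B_l\subseteq\{i_l,\dots,i_z\},\qquad |B_l|\le\frac{2z}l,\qquad \prod_{l=1}^zd_Z(B_l)\le(4e)^z\det\mathcal L_Z.$$

The test pairs of $Z$ are the pairs $(i_l,B_l)$.

*Proof.* Treat the weights as electrical conductances. Start with $Y_z=Z$ and proceed for $l=z,\dots,1$, breaking ties by index.

For $i\in Y_l$, let $\phi_i$ equal 1 at $i$, equal 0 on $(Y_l\setminus\{i\})\cup\{j\}$, and be harmonic elsewhere. By the maximum principle, $\phi_i\ge0$ and $\sum_{i\in Y_l}\phi_i\le1$. Since $|Y_l|=l$, some $i_l\in Y_l$ satisfies $\sum_{v\in Z}\phi_{i_l}(v)\le z/l$. Set $Y_{l-1}=Y_l\setminus\{i_l\}$.

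At most $2z/l$ vertices have $\phi_{i_l}\ge1/2$. Sort the values in decreasing order. In at most $2z/l$ steps they fall from 1 to below $1/2$, so one of these steps has size at least $l/(4z)$. Let $B_l$ be the set of vertices above that step. The first two properties follow.

Let $c_l$ be the current leaving $i_l$. By harmonicity, $c_l$ is also the current leaving $B_l$. The potential drops by at least $l/(4z)$ along each edge leaving $B_l$, so $d_Z(B_l)\le4zc_l/l$.

By the Schur complement formula, $c_l$ is the ratio of the principal minors of $\mathcal L_Z$ on $Z\setminus Y_{l-1}$ and on $Z\setminus Y_l$. Hence $\prod_lc_l=\det\mathcal L_Z$. The inequality $z^z/z!\le e^z$ completes the proof. ∎

Fix $j$, and let $a$ maximize $F$ subject to $a_j=\dots=a_N=0$. All restricted maximizers of this kind are almost surely unique. Write $\mathrm{loss}(U)=F(a)-F(a\oplus U)$. Write the maximizer subject to $a_j=1$ and $a_{j+1}=\dots=a_N=0$ as $a\oplus(D\cup\{j\})$, with $D\subseteq[j-1]$. By (5),

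$$\mathbb P(|D|\ge k_0)\le e/n^2.$$

If the earlier iterations were correct, iteration $j$ starts from $a$. It is then correct provided some trial ends with $D\subseteq Z$ and $|Z|\le k$.

**Step 1: Deletions preserve $D$.** Suppose $D\subseteq Z$ and $i\in D\cap B$. Put $U=D\cap B$ and $Y=(D\setminus B)\cup\{j\}$. The optimality of $D$ and the bound on second differences give

$$0\le F(a\oplus(Y\cup U))-F(a\oplus Y)\le-\mathrm{loss}(U)+\sum_{u\in U,\,v\in Y}\bar C_{uv}\le-\mathrm{loss}(U)+d_Z(B).$$

Thus (2) fails and $i$ is not deleted.

**Step 2: A fixed set rarely survives.** Call $Z$ *stuck* if the deletion rule removes nothing from it. Fix $Z$ with $|Z|=z$, and condition on $(h_i)_{i\notin Z}$.

For $x\in\{0,1\}^Z$, let $a^x$ maximize $F$ subject to $a_Z=x$ and $a_j=\dots=a_N=0$. These $2^z$ vectors are determined by the conditioning, and $a$ is one of them.

Fix $x$ and $l$, and consider the vectors that agree with $a^x$ outside $B_l$. The best value with coordinate $i_l$ equal to 1, minus the best value with it equal to 0, has the form $h_{i_l}+m_l^x$. By Lemma B.1, $m_l^x$ depends only on $h_{i_{l+1}},\dots,h_{i_z}$ and the conditioned variables. When $a=a^x$, the optimality of $a$ shows that the left side of (2) equals $|h_{i_l}+m_l^x|$.

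So if $Z$ is stuck, there is an $x$ with $|h_{i_l}+m_l^x|\le d_Z(B_l)$ for every $l$ such that $|B_l|\le k$. Integrating over $h_{i_1},h_{i_2},\dots$ in this order gives

$$\mathbb P(Z\text{ is stuck})\le2^z\prod_{l:\,|B_l|\le k}2L\,d_Z(B_l).$$

An omitted index has $l<2z/k$, and its factor would be at least $1/n$. Since $k\ge\log n$, restoring the omitted factors costs at most $n^{2z/k}\le e^{2z}$. Lemma B.1 now yields

$$\mathbb P(Z\text{ is stuck})\le(16e^3L)^z\det\mathcal L_Z.\tag{10}$$

**Step 3: Count the stuck sets.** By the matrix-tree theorem, $\sum_{|Z|=z}\det\mathcal L_Z$ is the total weight of the trees with $z$ edges rooted at $j$. There are at most $4^z$ rooted plane trees with $z$ edges. Every weighted degree is at most $L+1$, so the embeddings of each plane tree have total weight at most $(L+1)^z$.

By (10), the expected number of stuck sets of size $z$ is thus at most $(2q)^{-z}$. Define

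$$H=\sum_{Z\text{ stuck},\ |Z|>k}q^{|Z|}.$$

Then $\mathbb EH\le2^{-k}$, and Markov's inequality gives $\mathbb P(H>q^{k_0}/2)\le n^{-2}$.

**Step 4: Conclude.** Condition on a value of $h$ with $|D|<k_0$ and $H\le q^{k_0}/2$. The initial set of a trial contains $D$ with probability at least $q^{k_0}$. It contains a stuck set of size greater than $k$ with probability at most $H$. Every trial ends at a stuck set, so by Step 1 it succeeds with probability at least $q^{k_0}/2$.

All $J$ trials therefore fail with probability at most $n^{-2}$. Summing over $j$ bounds the total failure probability by $(e+2)N/n^2\le5N/n^2$. The work is $J\,2^k\,\mathrm{poly}(N)$, which is the stated bound. ∎

Finite precision suffices. The algorithm uses $F$ only through the signs of $2^{O(N)}$ possible expressions $F(a)-F(a')-c$, with $a\ne a'$ and $c$ nonrandom. Each has density at most $L$. Polynomially many bits therefore determine all these signs, except with exponentially small probability.

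## C Proofs of Theorems 4.4 and 4.5: Inference and Regret

Let $\Lambda=3L^2$. Assumption 1 gives $\|\widetilde X_{ti}(a)\|\le\Lambda$. If one action or one context changes, the resulting changes in the vectors $\widetilde X_{ti}$ have norms summing to at most $\Lambda$. Hence $M_t$ changes by at most $2\Lambda^2$ in Frobenius norm. Also,

$$|\partial_jF_t(a;\vartheta)-\partial_jF_t(a;\theta)|\le\Lambda\|\vartheta-\theta\|.\tag{11}$$

Set $r=\min\{r_0/2,\ \chi\lambda/(128yL\Lambda^3)\}$. Let $S_t(\eta)$ be the set in Corollary 4.2 for $F_t(\cdot;\theta)$. These sets are independent across rounds. Finally, let $Y_t=\sum_{s\le t}\sum_i\widetilde X_{si}(A_s)\epsilon_{si}$. This is a martingale with $\mathbb E\|Y_t\|^2\le\sigma^2\Lambda^2\bar N_t$.

If $n<K_0\log n$, the regret bound is trivial. Assume otherwise.

**Step 1: Define the good events.** During the burn-in, the context–action pairs are independent. McDiarmid's inequality, applied entrywise, and Assumption 2 give $\Sigma_{T_0}\succeq\frac\lambda2\bar N_{T_0}I$, except with probability exponentially small in $\bar N_{T_0}$. Given the design, each coordinate of $Y_{T_0}$ is centered normal with variance at most $\sigma^2\Lambda^2\bar N_{T_0}$. We can therefore choose $K_0$ so that

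$$\mathcal E_{T_0}=\Big\{\Sigma_{T_0}\succeq\tfrac\lambda2\bar N_{T_0}I,\ \ \|\widehat\theta_{T_0}-\theta\|\le r\Big\}$$

has probability at least $1-1/n$. On this event the projection ball contains $\theta$, so

$$\|\widetilde\theta_t-\theta\|\le\min\{2r,\|\widehat\theta_t-\theta\|\}\qquad(t\ge T_0).$$

For $t>T_0$, let $\mathcal E_t$ be the event that $\mathcal E_{t-1}$ holds and $A_t$ maximizes $F_t(\cdot;\widetilde\theta_{t-1})$. Given any past in $\mathcal E_{t-1}$, this function is subcritical by Assumption 3. Theorem 4.3 gives

$$\mathbb P(\mathcal E_T^c)\le\frac1n+\sum_t\frac{5N_t}{n^2}\le\frac6n.$$

**Step 2: The optimal design concentrates.** Resample one context $X_{tj}$. The old and new optimal assignments differ only at $j$ and on the cascade $S_j$ of (5). Thus $M_t(a_t^*)$ changes by at most $2\Lambda^2(2+|S_j|)$, which has a bounded second moment. Define

$$\Xi_t=\sum_{T_0<s\le t}\{M_s(a_s^*)-\mathbb EM_s(a_s^*)\}.$$

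The Efron–Stein inequality gives $\mathbb E\|\Xi_t\|_F^2\lesssim\bar N_t$.

**Step 3: Bound the estimation error.** On $\mathcal E_t$, (11) and Corollary 4.2 give

$$\sum_{T_0<s\le t}\|M_s(A_s)-M_s(a_s^*)\|_F\le2\Lambda^2\sum_{T_0<s\le t}|S_s(2\Lambda r)|.$$

Let $\varepsilon=\lambda/(16\Lambda^2)$. By (4), independence and the choice of $r$,

$$\mathbb P\Big(\sum_{T_0<s\le t}|S_s(2\Lambda r)|>\varepsilon\bar N_t\Big)\le e^{(4yL\Lambda r-\chi\varepsilon)\bar N_t}\le e^{-\chi\varepsilon\bar N_t/2}.$$

By Step 2, $\|\Xi_t\|_F\le\lambda\bar N_t/8$ except with probability $O(1/\bar N_t)$. So on $\mathcal E_t$, outside an event of probability $O(1/\bar N_t)$, Assumption 2 yields

$$\Sigma_t\succeq\Big(\frac\lambda2-\frac\lambda8-\frac\lambda8\Big)\bar N_tI.$$

When this holds, $\|\widehat\theta_t-\theta\|\le4\|Y_t\|/(\lambda\bar N_t)$. On the exceptional event we use the bound $2r$. Therefore

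$$\mathbb E\big[\|\widetilde\theta_t-\theta\|^2\mathbf 1_{\mathcal E_t}\big]\lesssim1/\bar N_t\qquad(t\ge T_0).\tag{12}$$

**Step 4: Bound the regret.** For $t>T_0$, let $\eta_t=\Lambda\|\widetilde\theta_{t-1}-\theta\|$. Both $\eta_t$ and $\mathcal E_{t-1}$ are determined by the past, which is independent of the contexts in round $t$. Corollary 4.2 and (12) give

$$\mathbb E[\Delta_t\mathbf 1_{\mathcal E_t}]\le\mathbb E\big[\eta_t|S_t(\eta_t)|\mathbf 1_{\mathcal E_{t-1}}\big]\le\frac{2LN_t}{1-\kappa}\,\mathbb E[\eta_t^2\mathbf 1_{\mathcal E_{t-1}}]\lesssim\frac{N_t}{\bar N_{t-1}}.$$

We always have $\Delta_t\le2\Lambda LN_t$. Thus the burn-in costs $O(\bar N_{T_0})$ and the event $\mathcal E_T^c$ costs $O(1)$. This proves the first bound of Theorem 4.5.

If $N_t\le L\bar N_{t-1}$ for $t\ge2$, then $\bar N_{T_0}\le N_1+(1+L)K_0\log n$, and

$$\sum_{t>T_0}\frac{N_t}{\bar N_{t-1}}\le(1+L)\sum_{t>T_0}\frac{N_t}{\bar N_t}\le(1+L)\log\frac n{\bar N_{T_0}}.\tag{13}$$

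This proves the second bound. The running time follows from Theorem 4.3.

**Step 5: Prove asymptotic normality.** Corollary 4.2 and (12) also give

$$\mathbb E\big[\|A_t-a_t^*\|_1\mathbf 1_{\mathcal E_t}\big]\lesssim N_t/\sqrt{\bar N_{t-1}}\lesssim N_t/\sqrt{\log n}\qquad(t>T_0).$$

Together with the concentration in Steps 1–2, this shows that $\Sigma_T/n-G_n\to0$ in probability, where

$$G_n=\frac1n\Big\{\mathbb E\Sigma_{T_0}+\sum_{t>T_0}\mathbb EM_t(a_t^*)\Big\},\qquad \lambda I\preceq G_n\preceq\Lambda^2I.$$

Every subsequence has a further subsequence along which $G_n$ converges to some $G\succ0$. Order the units by round, revealing a round's contexts and actions before its noises. The increments of $Y_T$ are then bounded predictable vectors multiplied by independent normal variables, so the Lindeberg condition holds. The martingale central limit theorem gives $Y_T/\sqrt n\to\mathcal N(0,\sigma^2G)$ along the further subsequence.

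With probability tending to one, $\Sigma_T^{1/2}(\widehat\theta_T-\theta)=\Sigma_T^{-1/2}Y_T$. Its limit $\mathcal N(0,\sigma^2I)$ does not depend on the subsequence, which proves part 1 of Theorem 4.4.

For part 2, write

$$\sqrt{n'}(\widehat V-V^*)=\frac1{\sqrt{n'}}\sum_{t>T_0}\sum_i\epsilon_{ti}-\frac1{\sqrt{n'}}\sum_{t>T_0}\Delta_t.$$

The first term is exactly $\mathcal N(0,\sigma^2)$. The subtracted term is nonnegative, and its mean is $O(\log(2+n')/\sqrt{n'})$ by Step 4 and (13). ∎

## D Proof of Theorem 4.6: The Lower Bounds

**Step 1: Construct the problems.** Let $Q$ be the upper quantile function of $P$, so that $\mathbb P(X>Q(p))=p$. The function $g(p)=\int_0^pQ$ is concave. Fix $x_0>0$ such that both $X>x_0$ and $X<-x_0$ have positive probability. Choose $\varepsilon>0$ with $3\varepsilon\le x_0$ and $1+2\varepsilon<\kappa$.

At $p=\mathbb P(X>0)$ we have $Q=0$ and $Q'=-1/\rho$, and both are continuous nearby. Choose rationals $0<p_0<p_1<1$ such that $|Q|\le\varepsilon$ and $|Q'|\le(1+\varepsilon)/\rho$ on $[p_0,p_1]$. We use two functions on $[0,1]$.

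- The function $\ell$ equals $g$ on $[p_0,p_1]$ and follows the tangent lines outside. Thus $\ell\ge g$, $|\ell'|\le\varepsilon$, and $\ell'$ is $(1+\varepsilon)/\rho$-Lipschitz.
- The function $u$ is a $C^2$ piecewise polynomial with rational coefficients. It equals 0 on $[0,p_0]$ and 1 on $[p_1,1]$, and is strictly increasing in between.

Take a 3-regular graph on $m$ vertices. Replace each vertex $v$ by a block of $b$ units, where $bp_0$ and $bp_1$ are integers, and let $N=mb$. For an assignment $a$, let $\bar a_v$ be the treated fraction of block $v$ and put $x_v(a)=u(\bar a_v)$. For $x\in[0,1]^m$, define

$$\mathrm{cut}(x)=\sum_{\text{edges }vw}\{x_v(1-x_w)+x_w(1-x_v)\}.$$

For a unit $i$ in block $v$, set

$$\xi_i(a)=-\ell(\bar a_v)\pm\frac\alpha2\sum_{w\sim v}\{x_v(1-x_w)+x_w(1-x_v)\},$$

with a common sign to be chosen later. In rounds with one unit, set $\xi_i=0$. Take

$$\psi_i(a)=(a_i,\ 1+\tau\xi_i(a)),\qquad \beta_0=0,\quad\beta_1=1,\quad\gamma=(\delta,1/\tau),\quad|\delta|\le\varepsilon.$$

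Up to an additive constant, the total mean reward of a large round is

$$F_\delta(a)=\sum_i(X_i+\delta)a_i-b\sum_v\ell(\bar a_v)\pm\alpha b\,\mathrm{cut}(x(a)).$$

**Step 2: Verify the assumptions.** Second differences of $F_\delta$ within a block are at most $\{(1+\varepsilon)/\rho+3\alpha\|u''\|_\infty\}/b$ in absolute value. Between adjacent blocks they are at most $2\alpha\|u'\|_\infty^2/b$, and all others vanish.

Choose a rational $\alpha>0$ so small that each column of these bounds sums to at most $(1+2\varepsilon)/\rho$, and that $3\alpha\|u'\|_\infty\le\varepsilon$. Then $|\partial_iF_\delta-X_i|\le3\varepsilon\le x_0$. Hence $a_i^*=1$ when $X_i>x_0$, and $a_i^*=0$ when $X_i<-x_0$. The same holds in rounds with one unit.

The feature vector of unit $i$ is within $O(\tau)$ of $z_i=(X_i(1-a_i),X_ia_i,a_i,1)$. On the two events above, $z_i$ equals $(0,X_i,1,1)$ and $(X_i,0,0,1)$, respectively. Since $P$ has a density, these events contribute a fixed positive definite matrix to $\mathbb Ez_iz_i^\top$. Fair coins contribute at least half of that matrix. Assumption 2 follows for a small rational $\tau>0$.

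On a parameter ball of radius $r_0$, the density bound grows by at most $1/(1-2r_0)$ and the interactions by at most $1+\tau r_0$. Choose $r_0$ so that

$$(1+2\varepsilon)(1+\tau r_0)/(1-2r_0)\le\kappa.$$

Flipping one action changes at most $4b$ of the $\xi_i$, each by $O(1/b)$. Thus Assumptions 1 and 3 hold for a large enough $L$, with $\bar C_t=C_t$ and $\Delta=4b$. None of $\alpha,\tau,r_0,\lambda,L$ depends on $b$ or $m$.

**Step 3: Blocks behave as Boolean variables.** Let

$$\mathrm{err}=\sum_v\max_{0\le l\le b}\big|\text{sum of the $l$ largest contexts in block $v$}-b\,g(l/b)\big|.$$

Each summand is at most $b$ times the $L^1$ distance between the empirical and true quantile functions. That distance equals the $L^1$ distance between the distribution functions, whose mean is $O(b^{-1/2})$ because the support is bounded. Hence $\mathbb E\,\mathrm{err}=O(N/\sqrt b)$.

Since $\ell\ge g$, every $a$ satisfies

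$$F_0(a)\le\pm\alpha b\,\mathrm{cut}(x(a))+\mathrm{err}.\tag{14}$$

Conversely, given $x\in\{0,1\}^m$, treat the $bp_{x_v}$ units with the largest contexts in each block $v$. This assignment has $x(a)=x$ and

$$F_0(a)\ge\pm\alpha b\,\mathrm{cut}(x)-\mathrm{err}.\tag{15}$$

Below, $b$ is a sufficiently large constant.

**Step 4: Prove part 2.** There is $\varepsilon_0>0$ such that approximating the maximum cut of a 3-regular graph on $m$ vertices within $\varepsilon_0m$ is NP-hard (Berman and Karpinski, 1999). Given such a graph, use the plus sign and $\delta=0$. By (14) and (15), each large round satisfies

$$0\le\mathrm{maxcut}-\mathrm{cut}(x(A_t))\le\frac{\Delta_t+2\,\mathrm{err}}{\alpha b}.$$

The first inequality holds because $\mathrm{cut}$ is multilinear.

Suppose $\mathrm{Reg}_T\le cn\le2cMN$. Then in some large round the right side has mean at most $\{2c+O(b^{-1/2})\}m/\alpha$. For small $c$ and large $b$, this is at most $\varepsilon_0m/4$. By Markov's inequality, the largest value of $\mathrm{cut}(x(A_t))$ over the large rounds is within $\varepsilon_0m$ of the maximum cut with probability at least $3/4$.

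The bits read by the algorithm can be simulated in polynomial time with negligible error. So if the regret bound held for all large $N$ and all graphs, we would have NP ⊆ BPP, which implies NP = RP.

**Step 5: A kink in the optimal value forces regret.** Fix a round $t\ge2$. Let $V(\delta)=\max_aF_\delta(a)$, a random convex function, and let $r_t(\delta)=\mathbb E_\delta\Delta_t$. Put $s=1/(2\sqrt{\bar N_{t-1}})$. Let $\delta_0$ and $w$ be nonrandom, with $s\le w$ and $|\delta_0|+3w\le\varepsilon$.

Suppose that, with probability at least $\pi$, the slope of $V$ jumps by at least $\Gamma$ at some $\delta^*\in[\delta_0-w,\delta_0+w]$. We claim that

$$\frac1{6w}\int_{\delta_0-3w}^{\delta_0+3w}r_t(\delta)\,d\delta\ge\frac{\pi\Gamma}{96\,w\bar N_{t-1}}.\tag{16}$$

The laws of the past under $\delta+s$ and $\delta-s$ have Kullback–Leibler divergence at most $2s^2\bar N_{t-1}=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any action, the sum of its regrets under the two parameters is at least $V(\delta+s)+V(\delta-s)-2V(\delta)$. The current contexts are independent of the past, so

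$$r_t(\delta+s)+r_t(\delta-s)\ge\tfrac12\,\mathbb E\big[V(\delta+s)+V(\delta-s)-2V(\delta)\big].$$

The bracket is nonnegative. When the kink exists, it is at least $\Gamma(s-|\delta-\delta^*|)_+$. The integral of the right side over $|\delta-\delta_0|\le2w$ is therefore at least $\pi\Gamma s^2/2$, which proves (16).

For part 3, take all $N_t=1$, so that $V(\delta)=(X+\delta)_+$. Apply (16) with $\delta_0=0$, $w=\varepsilon/3$, $\Gamma=1$ and $\pi=\mathbb P(|X|\le w)$. Summing over the rounds with $s\le w$ gives average regret of order at least $\log n$.

**Step 6: Prove part 1.** Use the minus sign and an infinite family of 3-regular graphs whose Laplacians have spectral gap at least $c_0\in(0,3]$ (Hoory et al., 2006). Writing $\bar x$ for the mean of $x\in[0,1]^m$,

$$\mathrm{cut}(x)=\sum_{\text{edges }vw}(x_v-x_w)^2+3\sum_vx_v(1-x_v)\ge c_0m\,\bar x(1-\bar x).\tag{17}$$

Let $\nu=p_1-p_0$. Call an assignment *low* if its overall treated fraction is at most $p_0+\nu/3$, *high* if that fraction is at least $p_1-\nu/3$, and *intermediate* otherwise.

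In an intermediate assignment, at least a fraction $\nu/6$ of the blocks have $\bar a_v\ge p_0+\nu/6$. Likewise, at least a fraction $\nu/6$ have $\bar a_v\le p_1-\nu/6$. So $\bar x$ is bounded away from 0 and 1. By (14) and (17),

$$F_0(a)\le-c_1N+\mathrm{err}\quad\text{for every intermediate }a,\tag{18}$$

where $c_1>0$ does not depend on $b$ or $m$.

Let $V^+(\delta)$ and $V^-(\delta)$ be the maxima of $F_\delta$ over the high and the low assignments, and let $D=V^+-V^-$. Inequalities (14) and (15), with constant $x$ in the latter, give $|V^\pm(0)|\le\mathrm{err}$.

The function $D$ is continuous and increases with slope at least $N\nu/3$. It therefore has a unique zero $\delta^*$, and $|\delta^*|\le6\,\mathrm{err}/(N\nu)$. In the same way, $\mathbb ED$ has a nonrandom zero $\delta_0$ with $|\delta_0|\le6\,\mathbb E\,\mathrm{err}/(N\nu)$. For large $b$ this is at most $\varepsilon/2$.

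For large $b$, Markov's inequality also gives $\mathrm{err}\le c_1\nu N/14$ with probability at least $3/4$. On this event,

$$V^\pm(\delta^*)\ge-\mathrm{err}-N|\delta^*|\ge-c_1N+\mathrm{err}+N|\delta^*|.$$

By (18), a high and a low assignment are then both globally optimal at $\delta^*$. Thus the slope of $V$ jumps there by at least $N\nu/3$.

Finally, $D(\delta_0)$ has mean zero and changes by a bounded amount when one context changes. Its variance is $O(N)$ by the Efron–Stein inequality. Since $|\delta^*-\delta_0|\le3|D(\delta_0)|/(N\nu)$, there is a constant $K_1\ge1$ such that $|\delta^*-\delta_0|\le K_1/\sqrt N$ with probability at least $3/4$.

For large $N$, (16) therefore applies to every large round with the same $\delta_0$, and with $w=K_1/\sqrt N$, $\pi=1/2$ and $\Gamma=N\nu/3$. The $j$-th large round has $\bar N_{t-1}=jN$. The regret averaged over $\delta\in[\delta_0-3w,\delta_0+3w]$ is at least

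$$\frac{\nu\sqrt N}{576K_1}\sum_{j=1}^M\frac1j\ \ge\ c\sqrt N\log(M+1).$$

Some $\delta$ in this interval has regret at least this average, which proves part 1. ∎
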